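# Lower bounds for the calculus of generalized differentials with respect to a set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the intersection and sum rules of Thinh, Qin and Yao for generalized differentials with respect to a set can be improved. For convex polyhedra, the intersection rule always holds when the two reference sets coincide. When one reference set is a half-space and the other is the whole space, deciding whether it holds is $\Pi_2^p$-complete for polyhedral cones and $\forall\exists\mathbb R$-hard for second-order cone data. Here the dimension is part of the input, and the sets may be taken to have a common interior point. The same lower bounds apply to every qualification condition that covers the cases of the original theorem and implies its conclusion. We also show that the subdifferential of a linear function with respect to a set defined by smooth convex inequalities is not determined by their Taylor series. Membership in it is $\exists\mathbb R$-hard for convex quadratic inequalities. Consequences for optimality conditions are given.

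## 1 Introduction and Preliminaries

Calculus rules are useful because their hypotheses can be checked from the data. For convex sets, a common interior point is enough for the classical intersection rule, and for polyhedra no condition is needed. Generalized differentials relative to a set were developed to treat Lipschitz stability on a prescribed set of parameters. Meng, Li, Yao and Yang [3] introduced the projectional coderivative, whose calculus was studied in [4]. Qin, Thinh and Yao [2] introduced normal cones with respect to a set, which are a case of the restricted normal cones of Bauschke, Luke, Phan and Wang [5]. Mordukhovich, Wu and Yang [6, 7] proved sum and chain rules for closely related contingent coderivatives with one reference set. Further sum rules appear in [8].

The calculus of Thinh, Qin and Yao [1] allows each set to carry its own reference set. With $\Omega:=\Omega_1\cap\Omega_2$ and $\mathcal C:=\mathcal C_1\cap\mathcal C_2$, its basic formula is
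$$N_{\mathcal C}(\bar x,\Omega)\subset N_{\mathcal C_1}(\bar x,\Omega_1)+N_{\mathcal C_2}(\bar x,\Omega_2).\tag{IR}$$
It is stated in [1, Theorem 9] under a limiting qualification condition and a *normal-densed* condition. An example there shows that the second condition cannot be dropped. Verifying it takes a long case analysis even for polyhedra in $\mathbb R^3$. It is natural to look for a replacement of the usual kind, such as an interiority condition or the absence of a nonzero multiplier.

Our main goal is to show that no such replacement can keep all the cases covered by [1], unless the polynomial hierarchy collapses. The contents are as follows.

- For polyhedra with a common reference set, (IR) always holds, and a decomposition can be computed in polynomial time (Proposition 2).
- For a family of convex cones with a half-space as reference set, (IR) and the normal-densed condition are both equivalent to a min–max inequality (Theorem 3).
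- Deciding (IR) is $\Pi_2^p$-complete for polyhedral data and $\forall\exists\mathbb R$-hard for second-order cone data (Theorems 4 and 5). The lower bounds pass to every improvement of [1, Theorem 9] and to the sum rules (Theorems 6 and 7).
- Two further bounds involve no complexity classes. Certifying either the validity or the failure of the sum rule can require exponentially many function values (Theorem 8). No formula in the derivatives of smooth convex constraints at the reference point gives the subdifferential of a linear function (Theorem 9).
- The multiplier-free optimality condition of [1] is NP-hard to test for polyhedral data, and it is not necessary under the hypotheses stated there (Section 5).

We know of no earlier complexity bounds for this calculus. The closest work is by Tian and So [9]. They proved NP- and coNP-hardness of stationarity tests for nonconvex piecewise affine functions and characterized equality in Clarke's sum rule for them. In our constructions all data are convex and the classical rules hold with equality. The hardness of maximizing a norm over a polytope, which underlies [9] and our inner quantifier, goes back to [11, 12]. The use of the polynomial hierarchy to exclude simple characterizations follows Chan and Pak [10].

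All spaces are Euclidean, with norm $\|\cdot\|$ and closed unit ball $\mathbb B$. We write $K^\circ$ for the polar cone, $\sigma_K$ for the support function and $\mathbf 1$ for a vector of ones. The Fréchet and limiting normal cones are $\hat N$ and $N$. For a closed convex set $\mathcal C$ and a closed set $\Omega$, put
$$\mathcal R(x,\mathcal C):=\{v\mid x+pv\in\mathcal C\text{ for some }p>0\},\qquad \hat N_{\mathcal C}(x,\Omega):=\hat N(x,\Omega\cap\mathcal C)\cap\mathcal R(x,\mathcal C),$$
$$N_{\mathcal C}(\bar x,\Omega):=\operatorname*{Lim\,sup}_{x\to\bar x,\ x\in\Omega\cap\mathcal C}\hat N_{\mathcal C}(x,\Omega).$$
As in [1], the coderivative of $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and the subdifferential of $f$ with respect to $\mathcal C$ are
$$D^*_{\mathcal C}F(\bar x,\bar y)(y^*):=\{v\mid (v,-y^*)\in N_{\mathcal C\times\mathbb R^m}((\bar x,\bar y),\operatorname{gph}F)\},$$
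$$\partial_{\mathcal C}f(\bar x):=\{v\mid (v,-1)\in N_{\mathcal C\times\mathbb R}((\bar x,f(\bar x)),\operatorname{epi}f)\}.$$
Normals to an epigraph with negative last component occur only on the graph. So for a finite convex function $f$,
$$\partial_{\mathcal C}f(\bar x)=\operatorname*{Lim\,sup}_{x\to\bar x,\ x\in\mathcal C}\big[(\partial f(x)+N(x,\mathcal C))\cap\mathcal R(x,\mathcal C)\big].\tag{1}$$

The sequential conditions of [1, Definition 7] can be restated as follows.

**Definition 1.** Let $\bar x\in\Omega\cap\mathcal C$.

(i) The *limiting qualification condition* (LQC) holds if $N_{\mathcal C_1}(\bar x,\Omega_1)\cap[-N_{\mathcal C_2}(\bar x,\Omega_2)]=\{0\}$.

(ii) Let $T$ be the outer limit of $\mathcal R(x,\mathcal C)$ as $x\to\bar x$ in $\Omega\cap\operatorname{bd}\mathcal C$. The pair $\{\Omega_1,\Omega_2\}$ is *normal-densed* in $\{\mathcal C_1,\mathcal C_2\}$ at $\bar x$ if the following holds. Whenever $v_i\in N(\bar x,\Omega_i\cap\mathcal C_i)$ and $v_1+v_2\in T$, there are $\tilde v_i\in N_{\mathcal C_i}(\bar x,\Omega_i)$ with the same sum, not both zero unless $v_1=v_2=0$.

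In complexity statements all data are rational, the dimension is part of the input, and reductions are polynomial-time many-one. Polyhedra are convex and given by linear inequalities. *Second-order cone data* are sets given by finitely many inequalities $\sum_j\|A_jx\|\le\langle c,x\rangle$.

**Remark 1.** We use three known complete problems.

(i) Deciding $\forall\theta_1\dots\theta_p\,\exists\theta_{p+1}\dots\theta_q\ \Phi(\theta)$, for a Boolean formula $\Phi$ in conjunctive normal form, is $\Pi_2^p$-complete [13].

(ii) The classes $\exists\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems reducible to deciding real sentences with the indicated quantifier blocks. Deciding
$$\forall\eta\in[-1,1]^d\ \exists\zeta\in[-1,1]^l\quad\varphi(\eta,\zeta)\tag{2}$$
is $\forall\exists\mathbb R$-complete, where $\varphi$ is built with $\wedge,\vee$ from non-strict inequalities between terms in $0,1,+,\times$ and the variables [14, Corollary 1.3].

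(iii) Deciding whether quadratic forms $p_1,\dots,p_r$ are simultaneously positive at some point is $\exists\mathbb R$-hard. Indeed, the orientation determinant of three planar points is a quadratic form in their coordinates. Realizability of prescribed nonzero orientations is $\exists\mathbb R$-complete by the theorem of Mnëv and Shor (see [15]).

## 2 Normal Cones with respect to a Polyhedral Set

We first identify what can be calculated efficiently. The constructions are local. So for polyhedra we may translate $\bar x$ to $0$, delete the inactive inequalities, and assume that all sets are cones.

**Proposition 1.** *Let $\Omega$ and $\mathcal C=\{x\mid\langle a_j,x\rangle\le0,\ j\in J\}$ be polyhedral cones, and put $N:=(\Omega\cap\mathcal C)^\circ$.*

(i) *$N_{\mathcal C}(0,\Omega)$ is the union of the finitely many polyhedral cones $\hat N_{\mathcal C}(x,\Omega)$, $x\in\Omega\cap\mathcal C$.*

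(ii) *A vector $v$ belongs to $N_{\mathcal C}(0,\Omega)$ if and only if $v\in N$ and there are no $j\in J$ and $\varepsilon>0$ with $\langle a_j,v\rangle>0$ and $v-\varepsilon a_j\in N$. In particular, membership can be decided in polynomial time.*

*Proof.* (i) The cone $\hat N_{\mathcal C}(x,\Omega)$ consists of the nonnegative combinations $v$ of the constraint normals of $\Omega\cap\mathcal C$ active at $x$ that satisfy $\langle a_j,v\rangle\le0$ for every active $j\in J$. It is closed and depends only on the active set. The active set is unchanged when $x$ is multiplied by a positive number, which proves (i).

(ii) Let $v\in N$ and $F:=\Omega\cap\mathcal C\cap v^\perp$. By (i), $v\in N_{\mathcal C}(0,\Omega)$ exactly when some $x\in F$ has $\langle a_j,x\rangle<0$ for all $j$ with $\langle a_j,v\rangle>0$. Since $F$ is a convex cone in $\mathcal C$, it suffices to find such a point for each $j$ separately and add them.

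For a given $j$, no such point exists exactly when $-a_j\in F^\circ=N+\mathbb Rv$. This is equivalent to $v-\varepsilon a_j\in N$ for some $\varepsilon>0$. Each of these tests is a linear program. ∎

The next result is an elementary polyhedral counterpart of the single-set calculus in [6].

**Proposition 2.** *If $\Omega_1,\Omega_2$ and $\mathcal C_1=\mathcal C_2=\mathcal C$ are polyhedra, then* (IR) *holds at every $\bar x\in\Omega\cap\mathcal C$. For rational data, a rational vector in the left side can be decomposed in polynomial time.*

*Proof.* Reduce to cones and put $N_i:=(\Omega_i\cap\mathcal C)^\circ$. Then $N=N_1+N_2$, and every $a_j$ belongs to both $N_i$. Given $v\in N_{\mathcal C}(0,\Omega)$, minimize $\|v_1\|^2+\|v_2\|^2$ subject to $v_i\in N_i$ and $v_1+v_2=v$. This convex quadratic program is solvable in polynomial time [17].

Suppose that $v_1\notin N_{\mathcal C}(0,\Omega_1)$. Proposition 1 gives $j$ and $\varepsilon>0$ with $\langle a_j,v_1\rangle>0$ and $v_1-\varepsilon a_j\in N_1$. Then $v-\varepsilon a_j\in N$, so $\langle a_j,v\rangle\le0$, and hence $\langle a_j,v_2\rangle<0$. For small $\tau>0$, the pair $(v_1-\tau a_j,v_2+\tau a_j)$ is feasible and has a smaller value, a contradiction. The same argument applies to $v_2$. ∎

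## 3 Lower Bounds for Calculating Normal Cones with respect to a Set

We now let the reference sets differ by one linear inequality. Put $E:=\mathbb R^k\times\mathbb R^m\times\mathbb R$, with points $\omega=(x,\xi,t)$ and normal vectors $(y,z,s)$, and let $H:=\{\omega\mid t\ge0\}$. Fix a norm $\nu$ on $\mathbb R^m$ with dual norm $\nu_*$.

For a nonempty compact convex set $K\subset\mathbb R^k\times\mathbb R^m$, define
$$K_y:=\{z\mid(y,z)\in K\},\qquad Y:=\{y\mid K_y\ne\emptyset\},\qquad \rho(K):=\inf_{y\in Y}\ \max_{z\in K_y}\nu(z).$$
Call $K$ *admissible* if $K_y=-K_y$ for all $y$, and there is $a\in\mathbb R^k$ with $\langle a,y\rangle=1$ on $Y$. To an admissible $K$ we attach the convex data
$$\begin{gathered}h(\omega):=\max\{\nu_*(\xi)-t,0\},\qquad f_K(\omega):=\sigma_K(x,\xi)+t,\\ \Omega_1:=\{\omega\mid\nu_*(\xi)\le t\},\qquad\Omega_2:=\{\omega\mid f_K(\omega)\le0\},\qquad\mathcal C_1:=H,\qquad\mathcal C_2:=E.\end{gathered}\tag{3}$$

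**Theorem 3.** *Let $K$ be admissible. The four sets in* (3) *have a common interior point, and the LQC holds at $0$. Moreover, the following assertions are equivalent:*

(i) (IR) *holds at $0$;*

(ii) *$\{\Omega_1,\Omega_2\}$ is normal-densed in $\{H,E\}$ at $0$;*

(iii) $\partial_H(h+f_K)(0)\subset\partial_Hh(0)+\partial f_K(0)$;

(iv) $\rho(K)\ge1$.

*Proof.* The point $(-2a,0,1)$ is interior to all four sets. Hence $N(\omega,\Omega)=N(\omega,\Omega_1)+N(\omega,\Omega_2)$ for all $\omega\in\Omega$ [18, Corollary 23.8.1]. Also $\Omega_1\subset H$, and $N(\omega,\Omega_i)=N_i\cap\omega^\perp$, where
$$N_1=\{(0,z,s)\mid s\le-\nu(z)\},\qquad N_2=\operatorname{cone}(K\times\{1\}).$$
Nonzero elements of $N_2$ have $y\neq0$. Thus $N_1\cap(-N_2)=\{0\}$, which gives the LQC.

Define the compact sets
$$S:=\{(y,w,s)\mid 0\le s=1-\nu(w-z)\text{ for some }z\in K_y\},$$
$$S^\downarrow:=\{(y,w,s)\mid 0\le s\le1-\nu(w-z)\text{ for some }z\in K_y\}.$$
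Clearly $S\subset S^\downarrow$. We show that each of (i)–(iv) is equivalent to $S=S^\downarrow$.

*Claim 1.* $N_H(0,\Omega_1)=B:=\{(0,z,-\nu(z))\mid z\in\mathbb R^m\}$.

Let $\omega\in\Omega_1$. If $t=0$, then $\mathcal R(\omega,H)=H$, and $N_1\cap H=\{0\}$. If $t>0$, then $\mathcal R(\omega,H)=E$, and every normal $(0,z,s)$ satisfies
$$0=\langle z,\xi\rangle+st\le(\nu(z)+s)t\le0.$$
So it belongs to the closed set $B$. Conversely, given $z$, choose $\xi$ with $\nu_*(\xi)=1$ and $\langle z,\xi\rangle=\nu(z)$. Then $(0,z,-\nu(z))$ is normal at $\tau(0,\xi,1)$ for every $\tau>0$.

*Claim 2. Each of* (i) *and* (ii) *is equivalent to $S=S^\downarrow$.*

The right side of (IR) is $Z:=B+N_2$. It is closed, because the $y$-component bounds the summand from $N_2$. Put $N:=N(0,\Omega)=N_1+N_2$.

At points of $\Omega$ with $t=0$ we have $\hat N_H(\omega,\Omega)\subset N\cap H$, with equality at $\omega=0$. At points with $t>0$ we have $\hat N_H(\omega,\Omega)\subset Z$. Therefore
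$$N\cap H\subset N_H(0,\Omega)\subset(N\cap H)\cup Z,$$
and (i) is equivalent to $N\cap H\subset Z$.

In Definition 1(ii) we have $T=H$. The nonvanishing requirement is automatic because $N_1\cap(-N_2)=\{0\}$. So (ii) is also equivalent to $N\cap H\subset Z$.

Every nonzero element of $N\cap H$ has $\langle a,y\rangle>0$. On the hyperplane $\langle a,y\rangle=1$, the sections of the cones $N\cap H$ and $Z\cap H$ are $S^\downarrow$ and $S$. This proves the claim.

*Claim 3. The left and right sides of* (iii) *are $S^\downarrow$ and $S$.*

We have $\partial f_K(0)=K\times\{1\}$ and $\partial h(0)=\{(0,z,s)\mid-1\le s\le-\nu(z)\}$. The set $\partial h(\omega)$ consists of the maximizers of $\langle\cdot,\omega\rangle$ over $\partial h(0)$. For $t>0$ these lie in
$$B':=\{(0,z,-\nu(z))\mid\nu(z)\le1\},$$
and every element of $B'$ occurs at the points $\tau(0,\xi,1)$ of Claim 1. For $t=0$, the set in brackets in (1) is contained in $N_1\cap H=\{0\}$. Hence $\partial_Hh(0)=B'$, and the right side of (iii) is $B'+(K\times\{1\})=S$.

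Now apply (1) to $h+f_K$. For $t>0$ the set in brackets is contained in $S$. For $t=0$ it is contained in
$$\big(\partial h(0)+\partial f_K(0)+N(0,H)\big)\cap H=S^\downarrow,$$
with equality at $\omega=0$. So the left side is $S^\downarrow$.

*Claim 4. $S=S^\downarrow$ if and only if $\rho(K)\ge1$.*

Fix $y\in Y$ and $w\in\mathbb R^m$. Since $K_y$ is compact and convex, $\{\nu(w-z)\mid z\in K_y\}$ is an interval $[\alpha(y,w),\beta(y,w)]$. The fibres of $S$ and $S^\downarrow$ over $(y,w)$ are
$$[1-\beta,1-\alpha]\cap\mathbb R_+\qquad\text{and}\qquad(-\infty,1-\alpha]\cap\mathbb R_+.$$
They coincide exactly when $\beta(y,w)\ge1$.

Since $K_y=-K_y$ and $\max\{\nu(w-z),\nu(w+z)\}\ge\nu(z)$, we have $\beta(y,w)\ge\beta(y,0)$. Thus all fibres coincide exactly when $\beta(y,0)\ge1$ for all $y\in Y$, which is (iv). ∎

**Example 1.** Take $k=m=1$, $\nu=|\cdot|$ and $K=\{1\}\times[-\lambda,\lambda]$ with $\lambda\ge0$. Then $\Omega_1=\{|\xi|\le t\}$ and $\Omega_2=\{x+\lambda|\xi|+t\le0\}$. The rule holds exactly when $\lambda\ge1$. For $\lambda<1$, the vector $(1,0,0)$ belongs only to its left side.

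We now determine the complexity for polyhedra.

**Theorem 4.**

(i) *Deciding* (IR) *for given polyhedra $\Omega_1,\Omega_2,\mathcal C_1,\mathcal C_2$ and a given common point is $\Pi_2^p$-complete. It is already $\Pi_2^p$-hard for polyhedral data of the form* (3) *at the origin.*

(ii) *Fix rational polyhedra $P_1,P_2\subset\mathbb R^d$ with a common interior point. Restrict the problem to $\mathcal C_i=P_i\times\mathbb R^n$, where $n$, the polyhedra $\Omega_i$ and the point are the input. If $P_1=P_2$, the answer is always yes. If $P_1\ne P_2$, the problem is $\Pi_2^p$-complete.*

*Proof.* (i) *Upper bound.* Reduce to cones. We use [16, Theorem 10.2]: a rational polyhedron is described by inequalities each of polynomial size if and only if it is generated by points and rays each of polynomial size. The number of inequalities or generators plays no role.

By Proposition 1(i), both sides of (IR) are finite unions of projections of polyhedral cones with descriptions of polynomial size. Each piece is therefore described by homogeneous inequalities of polynomial size.

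If (IR) fails, some vector in a left piece strictly violates one inequality of each right piece. After scaling, all these violations are at least $1$. These requirements define a nonempty polyhedron, so there is such a vector $v$ of polynomial size.

Membership of $v$ in the left side is decidable in polynomial time. Membership in the right side is in NP: guess two active sets, and check by linear programming that they occur and yield a decomposition of $v$. Hence the problem is in $\Pi_2^p$.

*Lower bound.* Take a sentence as in Remark 1(i), with truth values $\pm1$, at least one clause and no empty clause. Let $\nu$ be the $\ell_1$-norm on the space with basis $e_0,\dots,e_q$. To the literal "$\theta_j=\epsilon$" attach the vector
$$z_{j,\epsilon}:=\tfrac12(e_0+\epsilon e_j).$$
The $y$-space has basis vectors $u_i^+,u_i^-$ for $i\le p$, and $u_c$ for each clause $c$. Let $(y_\alpha,z_\alpha)$ run through the points

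- $(u_i^\epsilon,\ z_{i,\epsilon})$, for $i\le p$ and $\epsilon=\pm1$;
- $(\tfrac12(u_i^++u_i^-),\ e_0)$, for $i\le p$;
- $(u_c,\ z_{j,\epsilon})$, for each literal "$\theta_j=\epsilon$" of each clause $c$.

Put $K:=\operatorname{conv}\{(y_\alpha,\pm z_\alpha)\}$. Then $Y$ is the unit simplex, so $K$ is admissible. The cones in (3) have the short descriptions
$$\Omega_1=\{\pm\xi_j\le t\ \ \forall j\},\qquad\Omega_2=\{\langle y_\alpha,x\rangle\pm\langle z_\alpha,\xi\rangle+t\le0\ \ \forall\alpha\}.$$

Regard an assignment as a vector $\theta\in\{\pm1\}^{q+1}$ with $\theta_0=1$. Then $\langle\theta,z_\alpha\rangle\in\{0,1\}$, and $\langle\theta,z_{j,\epsilon}\rangle=1$ exactly when the literal is true. Since $\|z\|_1=\max_\theta|\langle\theta,z\rangle|$,
$$\max_{z\in K_y}\|z\|_1=\max_\theta\ \max\Big\{\sum_\alpha\lambda_\alpha\langle\theta,z_\alpha\rangle\ \Big|\ \lambda\ge0,\ \sum_\alpha\lambda_\alpha=1,\ \sum_\alpha\lambda_\alpha y_\alpha=y\Big\}.\tag{4}$$
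This number is at most $1$. It equals $1$ exactly when, for some $\theta$, the vector $y$ is a convex combination of those $y_\alpha$ with $\langle\theta,z_\alpha\rangle=1$.

Suppose that the sentence is true, and let $y\in Y$ have coordinates $y_i^\pm,y_c$. For $i\le p$ choose $\theta_i=\epsilon$ with $y_i^\epsilon\ge y_i^{-\epsilon}$, and extend to a satisfying assignment. Put weight $y_i^\epsilon-y_i^{-\epsilon}$ on $(u_i^\epsilon,z_{i,\epsilon})$, weight $2y_i^{-\epsilon}$ on the $i$-th point of the second kind, and weight $y_c$ on a true literal of $c$. Then (4) equals $1$.

Conversely, suppose that $\rho(K)\ge1$, and fix values $\bar\theta_1,\dots,\bar\theta_p$. Let $y$ be the barycentre of the vectors $u_i^{\bar\theta_i}$ and $u_c$. A representation of $y$ cannot use a point of the second kind. It must therefore use each $(u_i^{\bar\theta_i},z_{i,\bar\theta_i})$ and a literal of each clause. So an assignment attaining $1$ in (4) extends $\bar\theta$ and satisfies $\Phi$.

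Thus the sentence is true exactly when $\rho(K)\ge1$, and Theorem 3 applies.

(ii) The case $P_1=P_2$ is Proposition 2. Otherwise we may assume that $P_2\not\subset P_1$. Then some interior point of $P_2$ lies outside $P_1$. The segment from it to a common interior point meets $\operatorname{bd}P_1$ inside $\operatorname{int}P_2$. After a small perturbation we obtain a rational point $\bar p\in\operatorname{int}P_2$ in the relative interior of a facet of $P_1$.

Near $\bar p$, the set $P_1$ is given by $\langle b,p-\bar p\rangle\ge0$ with rational $b\neq0$. Substitute $t=\langle b,p-\bar p\rangle$ in the cones from (i). Normals are transformed by the injective linear map $(y,z,s)\mapsto(sb,y,z)$. On the facet, $sb$ is a feasible direction exactly when $s\ge0$. The same map therefore transforms all three cones in (IR), and the answer at $(\bar p,0,0)$ is unchanged. ∎

For curved convex sets, both quantifiers can range over the real numbers.

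**Theorem 5.** *Deciding* (IR) *at the origin is $\forall\exists\mathbb R$-hard for second-order cone data of the form* (3).

*Proof.* We start from a sentence (2) and put $I:=[-1,1]^d$.

*Step 1: reduction to unit vectors.* Write $\varphi$ as $\phi\ge0$, where $\phi$ is an expression in $+,-,\times,\min,\max$. Introduce a variable for each subexpression. The relation $c=\max\{a,b\}$ is expressed by $c-a=\alpha^2$, $c-b=\beta^2$, $\alpha\beta=0$, and minima are treated in the same way. Express $\phi\ge0$ and $1-\zeta_i^2\ge0$ with squared slack variables.

This gives equations $g_i(\eta,q)=0$ of degree at most two which, for $\eta\in I$, are solvable exactly when the existential part of (2) holds. An expression of length $\ell$ is bounded by $2^\ell$ on the cube. So all solutions satisfy $\|q\|_\infty\le L$ for an integer $L$ of polynomial bit size.

Write $g_i$ as a sum of products of two affine functions and polarize. This gives $4g_i=\|A_i^+\|^2-\|A_i^-\|^2$ with rational affine maps $A_i^\pm(\eta,q)$. Append the coordinates $(\eta,q)$ to both maps. Choose a rational $\varepsilon>0$ of polynomial size with $\varepsilon\|A_i^\pm\|\le\frac12$ whenever $\eta\in I$ and $\|q\|_\infty\le L$.

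Let $u:=(q,\tau)$, with one new variable $\tau_i$ for each equation. List the affine maps $(\varepsilon A_i^\pm,\tau_i)$ as $W=(W_1,\dots,W_r)$. They have the following properties.

- (a) The sentence (2) is true if and only if for every $\eta\in I$ there is $u$ with $\|W_j(\eta,u)\|=1$ for all $j$.
- (b) $\|W_j(\eta,0)\|\le\frac12$ on $I$. Since $W_j$ is affine, it follows that $\|W_j(\eta,u)-W_j(\eta',u)\|\le\|\eta-\eta'\|_1$ for all $\eta,\eta',u$.
- (c) There are rational linear maps $w\mapsto\eta(w)$ and $w\mapsto u(w)$ that recover $\eta$ and $u$ from $w=W(\eta,u)$.

*Step 2: a min–max problem.* Let $P:=\{w\mid\|w_j\|\le1,\ j=1,\dots,r\}$, and define
$$e(w):=w-W(\eta(w),u(w)),\qquad\delta(w):=\sum_{i=1}^d\max\{|\eta_i(w)|-1,0\}+\|e(w)\|_1.$$
Let $Q$ be the image of $P$ under the affine map
$$y(w):=(1,\eta(w),e(w)),\qquad z(w):=\big(w,\ 2r(\eta(w)-\mathbf 1),\ 2r(\eta(w)+\mathbf 1),\ 4r\,e(w)\big).$$
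Let $\nu$ be the sum of the Euclidean norms of the first $r$ blocks and the $\ell_1$-norm of the other coordinates. Then
$$\nu(z(w))=\sum_j\|w_j\|+4r\delta(w)+4rd.$$
We claim that (2) is true if and only if $\rho(Q)\ge c:=r+4rd$.

Suppose that $\rho(Q)\ge c$, and let $\eta\in I$. The point $W(\eta,0)$ lies in $P$ and has $y=(1,\eta,0)$. Hence some $w\in P$ with this value of $y$ has $\nu(z(w))\ge c$. For this point $\delta(w)=0$, so all its blocks have norm $1$. Also $w=W(\eta,u(w))$. By (a), the sentence is true.

Conversely, suppose that (2) is true. Let $w\in P$, and write $\eta,e,\delta$ for the values at $w$. If $\delta\ge\frac14$, then $\nu(z(w))\ge c$ already. Otherwise let $\bar\eta$ be the nearest point of $I$ to $\eta$, take $\bar u$ for $\bar\eta$ as in (a), and put
$$w':=W(\eta,(1-2\delta)\bar u)+e.$$
The linear maps in (c) vanish at $e$. So $y(w')=y(w)$ and $\delta(w')=\delta$. By (b), the vector
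$$W_j(\bar\eta,(1-2\delta)\bar u)=(1-2\delta)W_j(\bar\eta,\bar u)+2\delta W_j(\bar\eta,0)$$
has norm in $[1-3\delta,1-\delta]$. It differs from $w'_j$ by at most $\|\eta-\bar\eta\|_1+\|e\|_1=\delta$. Thus $1-4\delta\le\|w_j'\|\le1$. Hence $w'\in P$ and $\nu(z(w'))\ge c$, which proves the claim.

*Step 3: symmetrization.* Choose a rational upper bound $M>0$ of polynomial size for $\nu(z)$ on $Q$. Add one coordinate, with norm $\nu'(z,z_0):=\nu(z)+|z_0|$, and put
$$K':=\operatorname{conv}\{(y,\pm(z,M))\mid(y,z)\in Q\}.$$
Up to the symmetry, every point of $K'$ has the form
$$(1-\theta)(y_1,z_1,M)+\theta(y_2,-z_2,-M),\qquad(y_i,z_i)\in Q,\quad0\le\theta\le\tfrac12.$$
Let $(y,\bar z):=(1-\theta)(y_1,z_1)+\theta(y_2,z_2)\in Q$. The value of $\nu'$ at the displayed point is
$$\nu(\bar z-2\theta z_2)+(1-2\theta)M\le\nu(\bar z)+M,$$
and the right side is attained at $(y,\bar z,M)\in K'$. Hence $\rho(K')=\rho(Q)+M$.

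Divide the coordinates $(z,z_0)$ by $c+M$. This gives an admissible set $K$ with $\rho(K)\ge1$ exactly when (2) is true.

The dual of $\nu'$ is a maximum of Euclidean norms and absolute values. The support function of an affine image of $P$ is a linear function plus a sum of Euclidean norms, and $\sigma_K$ is the maximum of two such functions. So (3) consists of second-order cone data computable in polynomial time. Theorem 3 completes the proof. ∎

These bounds apply to every strengthening of the intersection theorem of [1].

**Theorem 6.** *Let* (Q) *be any property of the data $(\Omega_1,\Omega_2,\mathcal C_1,\mathcal C_2,\bar x)$ such that*
$$\text{LQC and normal-densed}\ \Longrightarrow\ \text{(Q)}\ \Longrightarrow\ \text{(IR)}.$$
*Then deciding* (Q) *is $\Pi_2^p$-hard for polyhedral data and $\forall\exists\mathbb R$-hard for second-order cone data. This remains so when $\mathcal C_1$ is a half-space, $\mathcal C_2$ is the whole space, and the four sets have a common interior point.*

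*Proof.* By Theorem 3, the first and last conditions are equivalent on the data (3). So (Q) is equivalent to (IR) on all instances constructed in Theorems 4(i) and 5. ∎

**Remark 2.** For polyhedra, interiority conditions are linear programs. The LQC is in coNP, since its failure is certified by two active sets and a linear program. Suppose that (Q) could be decided by polynomially many tests of these kinds, applied to polyhedra computed from the data in polynomial time. Then $\Pi_2^p\subset\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy would collapse. Theorem 6 does not exclude simple sufficient conditions that give up some of the cases covered by [1].

## 4 Lower Bounds for Calculating Coderivatives and Subdifferentials with respect to a Set

We turn to the sum rule
$$D^*_{\mathcal C}(F_1+F_2)(\bar x,\bar y_1+\bar y_2)(y^*)\subset D^*_{\mathcal C_1}F_1(\bar x,\bar y_1)(y^*)+D^*_{\mathcal C_2}F_2(\bar x,\bar y_2)(y^*)\quad\forall y^*.\tag{5}$$
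In [1, Theorem 11(i)] it is stated for locally closed graphs under three assumptions:

- $D^*_{\mathcal C_1}F_1(\bar x,\bar y_1)(0)\cap[-D^*_{\mathcal C_2}F_2(\bar x,\bar y_2)(0)]=\{0\}$;
- the sets $\{(x,y_1,y_2)\mid y_i\in F_i(x)\}$ are normal-densed in the cylinders over $\mathcal C_1,\mathcal C_2$;
- the map sending $(x,y)$ to its decompositions $y=y_1+y_2$ with $y_i\in F_i(x)$ is inner semicontinuous along its domain, for $x\in\mathcal C$.

**Theorem 7.** *Let $\mathcal C_1=H$ be a half-space and $\mathcal C_2$ the whole space.*

(i) *Every condition that follows from these assumptions and implies* (5) *is $\Pi_2^p$-hard for mappings with polyhedral graphs. It is $\forall\exists\mathbb R$-hard when the graphs are second-order cone data.*

(ii) *Deciding whether $\partial_H(f_1+f_2)(0)\subset\partial_Hf_1(0)+\partial f_2(0)$ is $\Pi_2^p$-hard when $f_1,f_2$ are maxima of explicitly listed linear functions.*

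*Proof.* (i) Given the data (3), put $F_i(\omega):=\mathbb R$ on $\Omega_i$ and $F_i(\omega):=\emptyset$ elsewhere. Then $D^*_{\mathcal C_i}F_i(0,0)(y^*)$ equals $N_{\mathcal C_i}(0,\Omega_i)$ for $y^*=0$ and is empty otherwise. The same description applies to $F_1+F_2$ and $\Omega$. So (5) is (IR).

The first assumption is the LQC. The sets in the second are $\Omega_i\times\mathbb R^2$, so it is assertion (ii) of Theorem 3. The third holds by the decomposition $y=y+0$. We conclude as in Theorem 6.

(ii) In the proof of Theorem 4(i), both $h$ and $f_K$ are maxima of polynomially many linear functions. Apply assertion (iii) of Theorem 3. ∎

The next bound places no limit on computing time. Its proof uses the spherical cap argument familiar from oracle lower bounds for convex bodies (compare [20]).

**Theorem 8.** *Let $m\ge2$, $k=m+1$, and let $\nu$ be the Euclidean norm. There are admissible sets $K^+$ and $K^-$ such that the sum rule in Theorem* 3(iii) *holds for $K^+$ and fails for $K^-$, with the following property. For either sign and any set of fewer than $\frac12e^{m/8}$ points of $E$, there is an admissible $K'$ with the opposite answer such that $f_{K'}=f_{K^\pm}$ at all these points.*

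*Proof.* Let $K^+:=\{1\}\times\mathbb B\times2\mathbb B$ and $K^-:=\{1\}\times\mathbb B\times\frac12\mathbb B$. Then $\rho(K^+)=2$ and $\rho(K^-)=\frac12$. For a unit vector $u\in\mathbb R^m$ put
$$K_u^+:=\{(1,y,z)\in K^+\mid\|z\|\le4(1-\langle u,y\rangle)\},$$
$$K_u^-:=\{1\}\times\mathbb B\times\operatorname{conv}(\tfrac12\mathbb B\cup\{\pm u\}).$$
These sets are admissible. Taking $y=u$ shows that $\rho(K_u^+)=0$, while $\rho(K_u^-)=1$.

Consider a point $(x_0,x,\xi,t)$. If $\langle u,x\rangle\le\frac12\|x\|$, the support functions of $K^+$ and $K_u^+$ agree there. Indeed, a maximizer over $K^+$ with $y=x/\|x\|$, or with $y=0$ if $x=0$, belongs to $K_u^+$. If $|\langle u,\xi\rangle|\le\frac12\|\xi\|$, the support functions of $K^-$ and $K_u^-$ agree.

For either sign, each point therefore excludes at most two caps $\{u\mid\langle u,b\rangle>\frac12\}$ with $\|b\|=1$. Each cap has normalized measure at most $e^{-m/8}$ [19, Lemma 2.2]. Some $u$ lies outside all of them, and we take $K':=K_u^\pm$. ∎

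Calculus rules reduce a calculation to simple functions. With a nonpolyhedral reference set, even a linear function is difficult.

**Theorem 9.** *Let $p_1,\dots,p_r:\mathbb R^d\to\mathbb R$ be $C^1$ functions with $p_i(0)=0$ and $\nabla p_i(0)=0$. Suppose that $M>0$ makes each $p_i+M\|\cdot\|^2$ convex. Define*
$$\mathcal C:=\{(u,a,b)\in\mathbb R^d\times\mathbb R^r\times\mathbb R^r\mid b_i\ge M\|u\|^2+\max\{p_i(u),a_i,-a_i\}\ \ \forall i\}$$
*and $f(u,a,b):=\sum_i(a_i+b_i)$. Then*
$$(0,\mathbf 1,0)\in\partial_{\mathcal C}f(0)\iff0\in\operatorname{cl}\{u\mid p_i(u)>0\ \ \forall i\}.\tag{6}$$
*Consequently, for linear $f$ and reference sets defined by finitely many convex inequalities with a Slater point:*

(i) *deciding membership in $\partial_{\mathcal C}f(\bar x)$ is $\exists\mathbb R$-hard for quadratic inequalities;*

(ii) *for $C^\infty$ inequalities, $\partial_{\mathcal C}f(\bar x)$ is not determined by the Taylor series of the data at $\bar x$, already in $\mathbb R^3$.*

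*Proof.* The set $\mathcal C$ is given by the convex inequalities
$$c_i^0:=M\|u\|^2+p_i(u)-b_i\le0,\qquad c_i^\pm:=M\|u\|^2\pm a_i-b_i\le0.$$
The point $(0,0,\mathbf 1)$ is a Slater point, so normal cones are generated by the active gradients. Put $g:=\nabla f=(0,\mathbf 1,\mathbf 1)$.

Suppose that $u_k\to0$ and all $p_i(u_k)>0$. Choose $\omega_k=(u_k,0,b_k)\to0$ so that every $c_i^0$ is active. The other constraints are then inactive. For $\varepsilon\in(0,1)$,
$$v_k:=g+(1-\varepsilon)\sum_i\nabla c_i^0(\omega_k)\to(0,\mathbf 1,\varepsilon\mathbf 1),\qquad\langle\nabla c_i^0(\omega_k),v_k\rangle\to-\varepsilon.$$
Thus $v_k\in\mathcal R(\omega_k,\mathcal C)$ for large $k$. By (1), $(0,\mathbf 1,\varepsilon\mathbf 1)$ belongs to the closed set $\partial_{\mathcal C}f(0)$. Now let $\varepsilon\to0$.

Conversely, let $\omega_k=(u_k,a_k,b_k)\to0$ in $\mathcal C$, and let $v_k\to(0,\mathbf 1,0)$ with $v_k\in(g+N(\omega_k,\mathcal C))\cap\mathcal R(\omega_k,\mathcal C)$. Denote the multipliers by $\lambda_{ik}^0,\lambda_{ik}^\pm$.

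Since $\langle\nabla c_i^+(\omega_k),v_k\rangle\to1$, the constraint $c_i^+$ is inactive for large $k$. The $a_i$- and $b_i$-components of $v_k$ are then $1-\lambda_{ik}^-$ and $1-\lambda_{ik}^0-\lambda_{ik}^-$. Hence $\lambda_{ik}^0\to1$, and $c_i^0$ is active for large $k$. It follows that $a_{ik}<p_i(u_k)$ and $-a_{ik}\le p_i(u_k)$. Adding these gives $p_i(u_k)>0$, which proves (6).

For quadratic forms, a suitable $M$ is easily computed, and the right side of (6) says that the system $p_i>0$ is solvable. So (i) follows from Remark 1(iii). For (ii), take $d=r=1$. Compare $p=0$ with $p(u)=e^{-1/u^2}$, $p(0)=0$, using the same $M$ for both. Such an $M$ exists because the second function has a bounded second derivative. ∎

## 5 Applications to Optimality Conditions

Consider the problem studied in [1]:
$$\min f(x)\quad\text{subject to}\quad0\in G(x),\quad x\in\mathcal C_1\cap\mathcal C_2,\tag{MPEC}$$
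where $G:\mathbb R^n\rightrightarrows\mathbb R^m$. In [1, Theorem 13] the multiplier-free inclusion
$$0\in\partial_{\mathcal C_1}f(\bar x)+D^*_{\mathcal C_2}G(\bar x,0)(0)\tag{7}$$
is proposed as an explicit necessary condition. We call (MPEC) *polyhedral* if $f$ is a maximum of finitely many affine functions and $\operatorname{gph}G,\mathcal C_1,\mathcal C_2$ are polyhedra. Such a problem is a linear program.

**Proposition 10.** *Let* (MPEC) *be polyhedral and let $\bar x$ be feasible.*

(i) *Deciding* (7) *is NP-hard, even when $\bar x$ is known to be a global minimizer, $\mathcal C_1$ is a half-space and $\mathcal C_2$ is the whole space.*

(ii) *If $\mathcal C_1=\mathcal C_2=\mathcal C$, then $\bar x$ is a minimizer if and only if*
$$0\in\partial_{\mathcal C}f(\bar x)+D^*_{\mathcal C}G(\bar x,0)(y^*)\quad\text{for some }y^*.\tag{8}$$
*In particular,* (8) *can be decided in polynomial time.*

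*Proof.* (i) Apply the construction in Theorem 4(i) to a formula $\Phi$ with no universal variables, and let $\bar y$ be the barycentre of $Y$. Put $f(\omega):=h(\omega)-\langle\bar y,x\rangle$. Let $G(\omega):=\mathbb R$ on $\Omega_2$ and $G(\omega):=\emptyset$ elsewhere, and take $\mathcal C_1:=H$, $\mathcal C_2:=E$.

Since $(\bar y,0)\in K$, every feasible point satisfies $\langle\bar y,x\rangle\le-t\le0$. So $0$ is a global minimizer.

The vectors $\pm(\bar y,0,0)$ belong to $H$. Hence (1) and Claim 3 of Theorem 3 give $\partial_Hf(0)=B'-(\bar y,0,0)$. Also $D^*_EG(0,0)(0)=N_2$. Thus (7) says that $(\bar y,0,0)\in S$, that is, $K_{\bar y}$ contains a vector of $\ell_1$-norm $1$. By (4), this happens exactly when $\Phi$ is satisfiable.

(ii) Let $\bar x$ be a minimizer. Put $\Omega_1:=\{(x,0,r)\mid r\ge f(x)\}$ and $\Omega_2:=\operatorname{gph}G\times\mathbb R$. At $(\bar x,0,f(\bar x))$, the vector $(0,0,-1)$ is normal to $\Omega_1\cap\Omega_2$ with respect to $\mathcal C\times\mathbb R^{m+1}$. Proposition 2 splits it as $(v,y^*,-1)+(-v,-y^*,0)$. By the product structure of the two sets, $v\in\partial_{\mathcal C}f(\bar x)$ and $-v\in D^*_{\mathcal C}G(\bar x,0)(y^*)$.

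Conversely, these two memberships and convexity give $f(x)-f(\bar x)\ge\langle v,x-\bar x\rangle\ge0$ for every feasible $x$. ∎

We close with an example showing that the multiplier in (8) cannot be set to zero.

**Example 2.** Let $f(x)=x$, $G(x)=\{x\}$ and $\mathcal C_1=\mathcal C_2=\mathbb R$. The only feasible point is $\bar x=0$. Both qualification conditions of [1, Theorem 13] hold: the horizon subdifferential of $f$ is $\{0\}$, and the normal-densed condition is vacuous because the reference sets have no boundary. However, $\partial f(0)=\{1\}$ and $D^*G(0,0)(y^*)=\{y^*\}$. So (8) holds only with $y^*=-1$, and (7) fails. Thus that theorem is false as stated. None of the results above depends on it.
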